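# Decentralized Federated Learning by Partial Message Exchange at the Optimal Factorial Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized federated learning (DFL) must handle short messages, heterogeneous data and nonconvex losses. Sha, Zhou, Wang, Kong and Li recently stated that partial message exchange reaches a stationary point at a linear rate when the gradients are only locally Lipschitz continuous. This paper determines the best rate under that assumption. No algorithm converges linearly on every instance. However, for almost every linear tilt of any instance, a new first-order algorithm, PaMC, converges to a strict local minimizer faster than linearly, provided that the initial sublevel set is bounded. Its squared error after $k$ iterations is almost surely at most $k^{-(1-o(1))k/\tau}$, where $\tau$ measures the time needed to sum one vector over the network. The algorithm needs no tuning and works on every connected graph with any number of coordinates per message. Conversely, on a graph of diameter $D$, no algorithm can guarantee less than $k^{-(1+o(1))k/D}$ for almost every tilt. With unrestricted messages, the two exponents coincide.

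## I. Introduction

In DFL, several nodes train a common model by communicating only with their neighbors. A useful convergence theory should allow each message to contain only a few coordinates, and it should ask little of the losses.

Sha et al. [1] proposed PaME, in which a node receives random coordinates from random neighbors. Their main result [1, Theorems 5 and 6] states that the expected squared gradient norm and squared distance to the limit are $O(\gamma^{-k})$. The ratio $\gamma$ is restricted by the network, and the gradients need only be locally Lipschitz continuous.

That statement needs repair. Its parameter condition can never be met (Proposition 1), and its conclusion cannot hold on all instances for any algorithm (Theorem 6). We show that, outside a null set of instances, a much stronger conclusion is attainable.

### A. Related Work

*1) Linear rates in decentralized optimization:* Block-SONATA [2] exchanges blocks of coordinates and reaches stationarity asymptotically. BEER [3] and RCPP [4] compress their messages and converge linearly under the Polyak–Łojasiewicz (PL) condition. SONATA converges linearly under a Kurdyka–Łojasiewicz (KL) exponent of at most $1/2$ [5]. The adaptive method in [6] needs only local smoothness, but its linear rate uses convexity and local strong convexity. All these ratios depend on the conditioning of the problem.

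*2) Superlinear methods:* The distributed Newton method DAN [7] combines finite-time consensus with strong convexity and Lipschitz Hessians. Centralized quasi-Newton methods have rates of the form $(C/k)^{k/2}$ under comparable regularity [8]. For a merely Lipschitz gradient, Newton's method can fail [9], and the usual remedy is to assume semismoothness [10]. We assume neither semismoothness nor continuity of the Hessian.

*3) Generic problems and lower bounds:* Guarantees for almost every linear tilt are established practice in semialgebraic optimization [11], [12]. Our losses need not be semialgebraic. We use instead the Lipschitz version of Sard's theorem [13] and a square-function estimate of Dorronsoro's type [14]. Our lower bounds borrow the hidden paths of [15], [16] and the placement of data at two distant nodes from [17].

**Table I. Guarantees after $k$ iterations.**

| Algorithm | Rate | Assumptions on the losses |
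|---|---|---|
| BEER [3] | $O(1/k)$ | Lipschitz gradient |
| BEER [3], RCPP [4] | linear | Lipschitz gradient, PL |
| SONATA [5] | linear | Lipschitz gradient, KL exponent $\le 1/2$ |
| DAN [7] | superlinear | strong convexity, Lipschitz Hessian |
| PaME [1] | stated as linear | locally Lipschitz gradient |
| PaMC | $k^{-(1-o(1))k/\tau}$ | locally Lipschitz gradient, bounded sublevel set, almost every tilt |
| Lower bound | $k^{-(1+o(1))k/D}$ | the same, even with a strongly convex sum |

### B. Contributions

*a) A factorial rate:* Theorem 4 gives squared error $k^{-(1-o(1))k/\tau}$ almost surely. It also gives the bound $O(\gamma^{-k})$ in expectation sought in [1], with $\gamma$ independent of the losses. The limit is a strict local minimizer. No doubly stochastic matrix is needed.

*b) Optimality:* Theorem 5 gives the corresponding lower bound. To our knowledge, both bounds are new even without a network. In every dimension, $(2+o(1))\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ evaluations generically suffice to reach gradient norm $\varepsilon$, and the constant 2 is sharp.

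*c) Necessity of the exceptional set:* Theorem 6 shows that "almost every" cannot be replaced by "every". On exceptional instances, PaMC retains the $O(\varepsilon^{-2})$ complexity of gradient descent.

### C. Organization

Section II gives the model and examines the result of [1]. Section III describes PaMC, Section IV analyzes it, and Section V states the lower bounds. Section VI concludes. All proofs are in the Supplemental Material.

## II. Preliminaries

### A. Notation

We write $[m]=\{1,\dots,m\}$ and denote the standard basis of $\mathbb R^n$ by $e_1,\dots,e_n$. Vectors carry the Euclidean norm and matrices the spectral norm. The Frobenius norm is $\|\cdot\|_F$, and $J^\dagger$ is the pseudoinverse of $J$. The closed ball with center $x$ and radius $r$ is $\mathbb B(x,r)$, and $\operatorname{avg}_r$ is the average over $h\in\mathbb B(0,r)$. Constants $C$ may change from line to line.

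### B. Decentralized Federated Learning

The nodes $i\in[m]$, $m\ge2$, form an undirected graph with neighbor sets $N_i$ and diameter $D$. They solve
$$\min_{w\in\mathbb R^n} f(w):=\sum_{i=1}^m f_i(w).$$
In iteration $k=0,1,\dots$, node $i$ may query $(f_i,\nabla f_i)$ and then send messages to its neighbors. Its model at the start of the iteration is $w_i^k$. Put
$$\varpi^k:=\frac1m\sum_i w_i^k,\qquad \mathcal W^k:=\{w_1^k,\dots,w_m^k,\varpi^k\}.$$
As in the analysis of [1], real numbers are stored and transmitted exactly.

### C. The Guarantee for PaME

PaME starts at zero, averages the received coordinates, and takes a local gradient step with step size $1/(t_i\sigma^0\gamma^k)$. Here $t_i=\lfloor\nu_i|N_i|\rfloor$ is the number of selected neighbors. Setup 1 of [1] requires
$$(1-p)^{t_i}(1+\zeta)^2+2p\sum_{j\in N_i}\nu_j<(\gamma^{-k_0/2}-\zeta)^2\quad\text{for all }i,\tag{1}$$
where $p\in(0,1)$, $\zeta\in[0,1)$ and $1<\gamma<\zeta^{-2/k_0}$.

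**Proposition 1.**

1. Condition (1) fails for every graph and every choice of parameters.
2. Suppose that (1) is dropped. Let $f_i(w)=\frac12\|w-c\|^2$ with $c\ne0$, let all $t_i\ge1$ be equal, and use exact gradients. For every $\gamma>1$ and $\sigma^0>1$, PaME converges to a nonstationary point.

## III. DFL via Randomized Chord Steps

### A. Algorithm Design

An *evaluation* at $z$ gives every node the pair $(f(z),\nabla f(z))$ by means of Algorithm 2 below. All nodes run Algorithm 1 with shared random vectors and a common rule for ties. They therefore compute the same points $x^t$, and $w_i^k$ is the latest of these points known to node $i$. Set
$$M_t:=\lceil\ln(t+2)\rceil,\qquad \theta_t:=\min\Big\{\frac12,\ \frac{\ln^3(t+2)}{\sqrt t}\Big\}.$$
Each $\xi_l$ below is a fresh uniform sample from $\mathbb B(0,1)$.

**Algorithm 1: Partial Message Chord method (PaMC).** Set $x^1=0$ and $\sigma=1$, and evaluate at $x^1$. In epoch $t=1,2,\dots$, let $g^t=\nabla f(x^t)$.

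1. Evaluate at $x^t-g^t/\sigma$. Double $\sigma$ and repeat until $f(x^t-g^t/\sigma)\le f(x^t)-\|g^t\|^2/(2\sigma)$.
2. If $\|g^t\|>(t+n)^{-2}$, go to Step 6. Otherwise, call the epoch *active*.
3. Let $R=t\|g^t\|$, or $R=1/t$ if $g^t=0$. Using $n+1$ evaluations, form
$$z_0=x^t+R\xi_0,\qquad Je_\ell=\frac{\nabla f(z_0+Re_\ell)-\nabla f(z_0)}R,\quad \ell\in[n].\tag{2}$$
4. Evaluate at $x^t+u/t$, where the unit vector $u$ minimizes $u^\top Ju$.
5. For $l=1,\dots,M_t$, evaluate at
$$z_l=z_{l-1}-J^\dagger\nabla f(z_{l-1})+\theta_t^{\,l}R\xi_l.\tag{3}$$
6. Let $x^{t+1}$ minimize $f$ among the points evaluated in this epoch.

Backtracking and negative-curvature steps are classical. A difference step tied to the residual goes back to Steffensen, and reusing one matrix for several Newton steps is due to Shamanskii [18]. The essential addition is the random term in (3). It makes each query random on the scale of its own error, so the gradient only has to be nearly affine in mean square.

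### B. Partial Message Summation

Fix a spanning tree of diameter $d$. A breadth-first tree has $d\le2D$. The following routine applies the standard two-way summation on a tree to each coordinate separately.

**Algorithm 2: Evaluation at $z$.**

1. Node $j$ computes $y_j=(f_j(z),\nabla f_j(z))\in\mathbb R^{n+1}$.
2. Its message to a tree neighbor $i$ is $v_{j\to i}=y_j+\sum_{l\ne i}v_{l\to j}$, summed over the other tree neighbors of $j$. A coordinate is *ready* once that coordinate of every summand is known.
3. Ready coordinates are transmitted according to a schedule below.
4. Once node $i$ has all incoming coordinates, it outputs $y_i+\sum_jv_{j\to i}$.

A sender always serves the evaluation on which the receiver is working. We consider two schedules.

**Random schedule.** This is the sampling rule of [1]. Every $\kappa_i$ iterations, node $i$ selects $t_i\ge1$ neighbors uniformly. Each selected tree neighbor $j$ draws $s_j\ge1$ coordinates uniformly and sends those that are ready. The draws are independent across iterations. Put
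$$p_0:=\min_{i,j}\frac{t_i}{|N_i|}\frac{s_j}{n+1},\qquad \kappa:=\max_i\kappa_i,\qquad \tau:=2\kappa\Big\lceil\frac{2d+2\ln(2m^2(n+1))}{p_0}\Big\rceil.$$

**Ordered schedule.** Split the coordinates into $\lceil(n+1)/s\rceil$ blocks of size at most $s$. In every iteration, each directed tree edge carries its first ready, unsent block. Put
$$\tau:=d+\lceil(n+1)/s\rceil-1.$$

**Theorem 1.** Algorithm 2 returns the exact sum. Let $q(k)$ be the number of evaluations completed by all nodes in the first $k$ iterations. Under the ordered schedule, $q(k)\ge\lfloor k/\tau\rfloor$. Under the random schedule, $\liminf q(k)/k\ge1/\tau$ almost surely, and
$$\mathbb E\,\Gamma^{-q(k)}\le\Big(\frac{1+\Gamma^{-1}}2\Big)^{\lfloor2k/\tau\rfloor}\quad\text{for every }\Gamma>1.$$

### C. Communication Efficiency

Any message size, participation rate and communication period is allowed, down to one coordinate from one neighbor.

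PaMC differs from PaME in what it transmits and computes. Its messages are coordinates of partial sums rather than of models. It uses a spanning tree, shared randomness, function values and full local gradients, which can be accumulated over mini-batches. We make no privacy claim.

## IV. Theoretical Analysis

### A. Assumptions and Setup

**Assumption 1.** The graph is connected.

**Assumption 2.** Each $\nabla f_i$ is locally Lipschitz continuous.

**Assumption 3.** The set $\mathcal L:=\{w:f(w)\le f(0)\}$ is bounded.

A condition such as Assumption 3 is needed for a stationary point to exist, as $f(w)=e^w$ shows. It holds for every linear tilt when the losses are bounded below and weight decay is added.

Write $F=\nabla f$. For integers $j\ge0$, define
$$\beta_j(x)^2:=4^j\min_{A\in\mathbb R^{n\times n}}\operatorname{avg}_{2^{-j}}\|F(x+h)-F(x)-Ah\|^2.\tag{4}$$

**Definition 1.** The function $f$ is *regular* if each stationary point $x$ has two properties:

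- **(R1)** $F$ is differentiable at $x$, and its derivative is invertible.
- **(R2)** $\sum_{j\ge0}\beta_j(x)^2<\infty$.

**Theorem 2.** Under Assumption 2, the function $f_a:=f-\langle a,\cdot\rangle$ is regular for Lebesgue-almost every $a\in\mathbb R^n$.

Thus an arbitrarily small random tilt with a density makes any instance regular. Noise in the data can have the same effect. For example, consider $\frac12\|Xw-b\|^2+r(w)$, where $X$ has full column rank and $\nabla r$ is locally Lipschitz. This function is almost surely regular whenever the label vector $b$ has a density.

### B. Sequence Convergence

Let $G=\max_{\mathcal L}\|F\|$. Fix a closed ball containing $\mathcal L+\mathbb B(0,G+3)$, and let $L\ge1$ be a Lipschitz constant of $F$ on it. The algorithm does not know $L$.

**Theorem 3.** Under Assumptions 1–3, the following hold for every realization of the vectors $\xi_l$.

1. For all $t$, we have $x^t\in\mathcal L$ and
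$$f(x^{t+1})\le f(x^t)-\|g^t\|^2/(4L).\tag{5}$$
A point with $\|g^t\|\le\varepsilon$ is found within $2+\log_2L+4L(f(0)-\min f)\varepsilon^{-2}+3\varepsilon^{-1}$ evaluations.
2. If $f$ is regular, then $x^t$ converges to a strict local minimizer $w^\infty$.

### C. Convergence Rate

We combine the error measures of [1] into
$$\mathcal E^k:=\max_{w\in\mathcal W^k}\Big(\|w-w^\infty\|^2+|f(w)-f(w^\infty)|+\|\nabla f(w)\|^2\Big).$$

**Theorem 4 (main result).** Let Assumptions 1–3 hold, and let $f$ be regular, as it is after almost every tilt.

1. Under either schedule, almost surely,
$$\mathcal E^k\le k^{-(1-o(1))k/\tau}.$$
2. Under the random schedule, $\mathbb E\,\mathcal E^k=O(\gamma^{-k})$ for every $\gamma\in(1,4^{1/\tau})$. Under the ordered schedule, this holds for every $\gamma>1$.

The $o(1)$ term depends on the instance and the sample path. The constant in $O(\cdot)$ depends on the instance and on $\gamma$. The number $\tau$ depends only on the network, the schedule and the vector length.

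**Remark 1.** Property (R1) implies a KL exponent of $1/2$, the condition behind the linear rate in [5]. The factorial rate comes from (R2). At most of the first $j$ dyadic scales, $F$ is affine up to a relative root-mean-square error of about $j^{-1/2}$. One step of (3) then reduces the error by about that factor.

## V. Lower Bounds

A *method* is any measurable, possibly randomized protocol in which each node makes at most $B$ queries per iteration, for some fixed $B$. Messages and all other computation are unrestricted.

**Theorem 5.** Fix a connected graph, a dimension $n\ge1$ and a method. There are losses with globally Lipschitz gradients and a strongly convex sum $f$, and a set $\mathcal A\subset[0,1]^n$ of measure at least $1/2$, with the following property. For every $a\in\mathcal A$, the method applied to $f_a$ satisfies, almost surely,
$$\min_{w\in\mathcal W^k}\|\nabla f_a(w)\|^2\ge k^{-(1+o(1))k/D}.$$

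Hence the order $k\ln k$ of the exponent in Theorem 4 is optimal. Under the ordered schedule on a breadth-first tree, $s\ge(n+1)/D$ gives $\tau\le3D$. With unrestricted messages, flooding completes an evaluation in $D$ iterations. The proof of Theorem 4 uses the network only through $q(k)$, so it then applies with $\tau=D$ and matches Theorem 5 exactly.

**Theorem 6.** Fix a connected graph, a dimension $n\ge2$ and a method. There are an instance satisfying Assumptions 2 and 3 and an infinite set $\mathcal K$ of iterations such that, almost surely,
$$\min_{w\in\mathcal W^k}\|\nabla f(w)\|\ge k^{-18}\quad\text{for all large }k\in\mathcal K.$$
In particular, the gradient norm does not converge linearly, either almost surely or in expectation.

## VI. Conclusion

Locally Lipschitz gradients do not permit linear convergence on every instance. On almost every instance they permit the rate $\exp(-\Theta(k\ln k))$, and no faster rate can be guaranteed. Partial messages attain this order on every connected graph.

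The result is asymptotic, and the parameters of PaMC were chosen for the proof rather than for practical speed. The best constant in the exponent remains open for very short messages and for the random schedule.

---

# Supplemental Material

## S-I. Proofs of Results in Sections II and III

### A. Proof of Proposition 1

1) The right side of (1) is less than 1. Bernoulli's inequality gives $(1-p)^{t_i}\ge1-pt_i$. Since the graph is undirected,
$$\sum_i\sum_{j\in N_i}\nu_j=\sum_j\nu_j|N_j|\ge\sum_jt_j.$$
The left sides of (1) therefore sum to at least $m+p\sum_it_i\ge m$. At least one of the inequalities fails.

2) All nodes hold the same vector at every iteration, so averaging changes nothing. Thus
$$w_i^k-c=-c\prod_{j<k}\Big(1-\frac{\gamma^{-j}}{t_i\sigma^0}\Big).$$
The factors are positive and $\sum_j\gamma^{-j}<\infty$, so the product has a positive limit. The only stationary point is $c$. ∎

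### B. Proof of Theorem 1

By induction, $v_{j\to i}$ is the sum of the $y_l$ on $j$'s side of the edge. This proves exactness. A node can finish an evaluation only after all nodes have started it, so it suffices to store messages for two consecutive evaluations.

Start at any iteration and consider the first evaluation not yet completed by all nodes. Every node knows its point $z$.

Under the ordered schedule, let $h$ be the largest tree distance from $i$ to a node on $j$'s side. By induction on $h+r$, block $r$ of $v_{j\to i}$ arrives within $h+r-1\le\tau$ iterations.

Under the random schedule, introduce a token for each coordinate and each ordered pair of nodes. It follows the tree path between the pair, crossing each edge at the next iteration in which that directed edge and coordinate are drawn. By induction along the tree, the evaluation is complete once all tokens have arrived.

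In each block of $\kappa$ iterations, a token that has not arrived advances with conditional probability at least $p_0$. After $b$ blocks, it has failed to arrive with probability at most
$$\mathbb P(\operatorname{Bin}(b,p_0)<d)\le2^d(1-p_0/2)^b\le e^{d-p_0b/2}.$$
Take $b=\tau/(2\kappa)$ and sum over at most $m^2(n+1)$ tokens. It follows that $q$ increases in each window of $\tau/2$ iterations with conditional probability at least $1/2$. Successive conditioning gives the expectation bound. The strong law for bounded martingale differences gives the lower limit. ∎

## S-II. Proofs of Theorems in Section IV

### A. Some Facts

We use three standard facts about a locally Lipschitz map $F:\mathbb R^n\to\mathbb R^n$ [13]. It is differentiable almost everywhere. It maps null sets to null sets. By the area formula, the image of the set where its derivative exists and is singular is null.

Let $A_j=A_j(x)$ attain the minimum in (4). For every matrix $A$,
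$$\operatorname{avg}_r\|Ah\|^2=\frac{r^2\|A\|_F^2}{n+2}.$$
The triangle inequality in $L^2(\mathbb B(0,2^{-j-1}))$ therefore gives
$$\|A_{j+1}-A_j\|\le\sqrt{n+2}\,\big(\beta_{j+1}+2^{1+n/2}\beta_j\big).\tag{6}$$
If $F$ has derivative $Q$ at $x$, then the same identity and the minimality of $A_j$ give $A_j\to Q$.

At a stationary point $x_*$ satisfying (R1), the derivative $Q$ is symmetric, being a second Fréchet derivative. Integration along segments gives
$$f(x_*+h)=f(x_*)+\tfrac12h^\top Qh+o(\|h\|^2).\tag{7}$$
Either $Q$ is positive definite or it has a negative eigenvalue. In the latter case we call $x_*$ a *saddle*.

### B. Key Lemmas

The first lemma is a known estimate of the type in [14]. We include its short proof.

**Lemma 1.** If $F$ is locally Lipschitz, then $\sum_j\beta_j(x)^2<\infty$ for almost every $x$.

*Proof.* The claim is local. After multiplying by a smooth cutoff, we may assume that $F$ is Lipschitz with compact support. Let $B_j$ be the real matrix field whose Fourier transform is that of $DF$ restricted to $\|\omega\|\le2^j$.

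For $\|h\|\le2^{-j}$, the function $F(\cdot+h)-F-B_jh$ has Fourier transform
$$\big(e^{\mathrm i\langle h,\omega\rangle}-1-\mathrm i\langle h,\omega\rangle\mathbf 1_{\|\omega\|\le2^j}\big)\widehat F(\omega).$$
The multiplier has modulus at most $4^{-j}\|\omega\|^2/2$ when $\|\omega\|\le2^j$, and at most 2 otherwise. Moreover,
$$\sum_{j:\,2^j\ge\|\omega\|}\frac{4^{-j}\|\omega\|^4}4+\sum_{j:\,2^j<\|\omega\|}4^{j+1}\le\Big(\frac13+\frac{16}3\Big)\|\omega\|^2.$$
Use $A=B_j(x)$ in (4). The theorems of Plancherel and Tonelli give $\int\sum_j\beta_j^2\le6\int\|DF\|_F^2<\infty$. ∎

**Lemma 2.** Let $x_*$ be a stationary point satisfying (R1). There are $R_*,C>0$ with the following property. Let $\|x-x_*\|\le R$, $0<R\le R_*$, $0<\theta\le1/2$ and $M\ge1$. Generate $z_0,\dots,z_M$ from $x$ by (2) and (3), and put
$$I=\{j\in\mathbb Z:\ 3\theta^MR\le2^{-j}<6R\}.$$
Then
$$\mathbb P\big(\|z_M-x_*\|>2\theta^MR\big)\le\frac{CM|I|}{\theta^2}\sum_{j\in I}\beta_j(x_*)^2.$$

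*Proof.* Since $A_j\to Q$, we can choose $R_*\le1/6$ and $\Lambda$ such that $\|A_j^{-1}\|\le\Lambda$ whenever $2^{-j}<6R_*$. Put
$$A=A_{\min I},\qquad e(h)=F(x_*+h)-Ah,\qquad b=|I|\sum_{j\in I}\beta_j^2.$$
By (6) and Cauchy–Schwarz, $\|A_j-A\|^2\le Cb$ for $j\in I$. Hence $\operatorname{avg}_{2^{-j}}\|e\|^2\le C4^{-j}b$ for these $j$.

Let $r\in[\theta^MR,R]$, and let $h$ be uniform on a ball of radius $r$ contained in $\mathbb B(0,3r)$. Some $j\in I$ satisfies $3r\le2^{-j}<6r$. The ball $\mathbb B(0,2^{-j})$ has at most $6^n$ times the volume of the sampling ball, so $\mathbb E\|e(h)\|^2\le Cr^2b$. With $\epsilon=1/(10\sqrt n\Lambda)$, Markov's inequality yields
$$\mathbb P(\|e(h)\|>\epsilon\theta r)\le Cb/\theta^2.\tag{8}$$

Write $h_l=z_l-x_*$ and $r_l=\theta^lR$. We have $\|h_0\|\le2R$, and (8) applies with $r=R$ to $h_0$ and to each $h_0+Re_\ell$. Outside these $n+1$ exceptional events,
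$$\|J-A\|\le2\sqrt n\,\epsilon\theta\le\frac1{2\Lambda},\qquad\|J^{-1}\|\le2\Lambda.$$
Suppose also that $\|h_l\|\le2r_l$ and $\|e(h_l)\|\le\epsilon\theta r_l$. Then
$$\|h_l-J^{-1}F(z_l)\|=\big\|J^{-1}\big((J-A)h_l-e(h_l)\big)\big\|\le2\Lambda(4\sqrt n+1)\epsilon\theta r_l\le r_{l+1}.$$
Given the past, $h_{l+1}$ is therefore uniform on a ball of radius $r_{l+1}$ inside $\mathbb B(0,2r_{l+1})$. Thus (8) applies again. A union bound over $n+M$ events completes the proof. ∎

### C. Proof of Theorem 2

The points where $F$ is not differentiable or (R2) fails form a null set, by Lemma 1. Its image under $F$ is null. So is the image of the set where the derivative is singular.

Let $a$ lie outside both images. The stationary points of $f_a$ solve $F(x)=a$, and subtracting $a$ changes neither the derivative nor (4). Hence $f_a$ is regular. ∎

### D. Proof of Theorem 3

1) If $x^t\in\mathcal L$, the test in Step 1 passes whenever $\sigma\ge L$. By induction, $\sigma\le2L$, inequality (5) holds, and $x^{t+1}\in\mathcal L$. At most $1+\log_2L$ trials are rejected in total.

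By (5), at most $4L(f(0)-\min f)\varepsilon^{-2}$ epochs have $\|g^t\|>\varepsilon$. Such an epoch is active only if $t+n<\varepsilon^{-1/2}$. It then uses $n+2+M_t\le3\varepsilon^{-1/2}$ additional evaluations. Adding these counts and the initial evaluation proves the bound.

2) All constants, thresholds and $o(1)$ terms in this part are independent of the vectors $\xi_l$.

By (R1) and compactness, the set $\mathcal S$ of stationary points in $\mathcal L$ is finite. For the same reasons, there is $\mu\in(0,L]$ such that $\|F(x)\|\ge\mu\operatorname{dist}(x,\mathcal S)$ on $\mathcal L$. Let $x_*^t$ be a nearest point of $\mathcal S$ to $x^t$. Then
$$\|x^t-x_*^t\|\le\frac{\|g^t\|}\mu,\qquad|f(x^t)-f(x_*^t)|\le\frac{L\|g^t\|^2}{2\mu^2}.\tag{9}$$

*Step 1: Late active epochs stay local.* Let $t\ge1/\mu$ be active, write $x_*=x_*^t$, and let $Q$ be the derivative there. Then $\|x^t-x_*\|\le R\le1/t$, and the points in (2) lie within $3R$ of $x_*$. Differentiability gives $J=Q+o(1)$.

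For large $t$, the matrix $J$ is therefore invertible, and there is a sequence $\delta_t\to0$ such that
$$\|h-J^{-1}F(x_*+h)\|\le\delta_t\|h\|\quad\text{for }\|h\|\le3/t.$$
Put $\eta_t=2\delta_t+\theta_t$, which tends to zero. Once $\eta_t\le1$, induction in (3) gives
$$\|z_l-x_*\|\le2\eta_t^{\,l}R.\tag{10}$$
Thus all points evaluated in Steps 3–5 of Algorithm 1 lie in $\mathbb B(x_*,3/t)$.

*Step 2: A saddle is used at most once.* Suppose in addition that the least eigenvalue $\lambda$ of $Q$ is negative. We have $u^\top Qu\le\lambda+2\|J-Q\|$ and $x^t-x_*=O(t^{-2})$. For large $t$, (7) gives
$$f(x^{t+1})\le f(x^t+u/t)\le f(x_*)-\frac{|\lambda|}{4t^2}.$$
By (9), a later active epoch with the same nearest point would start at a value of at least $f(x_*)-L/(2\mu^2t^4)$. For large $t$ this contradicts monotonicity. Hence, beyond a fixed threshold, each saddle is the nearest point in at most one active epoch.

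*Step 3: A minimizer captures the iterates.* Suppose that $Q$ is positive definite at $x_*\in\mathcal S$. Choose $r\le1$ and $c>0$ such that, on $\mathbb B(x_*,r)$, the point $x_*$ is the unique nearest point of $\mathcal S$ and $f(x)-f(x_*)\ge c\|x-x_*\|^2$. Define
$$U=\Big\{x\in\mathbb B(x_*,r):\ f(x)-f(x_*)\le\frac{cr^2}{(1+L)^2}\Big\}.$$
If $x^t\in U$, then $\|x^t-x_*\|\le r/(1+L)$, so every gradient trial lies in $\mathbb B(x_*,r)$. For large $t$, so does every other evaluated point, by Step 1. Monotonicity then gives $x^{t+1}\in U$. By (9), every sufficiently late active epoch with nearest point $x_*$ starts in $U$.

*Step 4: Capture occurs within a bounded time.* Suppose that $v/2<\|g^t\|\le v$. Then $f(x^t)$ is within $Lv^2/(2\mu^2)$ of one of the values $f(\mathcal S)$, and it decreases by at least $v^2/(16L)$. For each $v>0$, at most $|\mathcal S|(1+16L^2/\mu^2)$ epochs have this property.

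Summing over dyadic $v$ shows that only $O(\ln T)$ of the first $T$ epochs are inactive. By Steps 2 and 3, the iterates therefore enter one of the sets $U$ permanently before a deterministic epoch.

Call its minimizer $w^\infty$, and put $\Delta_t=f(x^t)-f(w^\infty)$ and $\rho=1-\mu^2/(2L^2)$. From then on, (5) and (9) give
$$\frac{\|g^t\|^2}{4L}\le\Delta_t\le\frac{L\|g^t\|^2}{2\mu^2},\qquad\Delta_{t+1}\le\rho\Delta_t,\qquad\|x^t-w^\infty\|^2\le\frac{\Delta_t}c.\tag{11}$$
This proves convergence. It also gives a deterministic $t_*$ such that every epoch $t\ge t_*$ is active and satisfies (10) and (11). ∎

### E. Proof of Theorem 4

Let $t(q)$ be the epoch in progress after $q$ evaluations. At iteration $k$, every node holds some $x^t$ with $t\ge t(q(k))$. The error $\mathcal E^k$ is always bounded by a constant. Once $t(q(k))\ge t_*$, (11), smoothness and convexity of the squared distance give
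$$\mathcal E^k\le C\Delta_{t(q(k))}.\tag{12}$$
Apart from a bounded total number of rejected trials, epoch $t$ uses at most $M_t+n+3$ evaluations.

For $t\ge t_*$ and any $\eta>0$, Step 6 of Algorithm 1 and (11) give the implication
$$\|z_{M_t}-w^\infty\|\le2\eta^{M_t}R\quad\Longrightarrow\quad\Delta_{t+1}\le8L^2t^2\eta^{2M_t}\Delta_t.\tag{13}$$
If $g^t=0$, this is trivial because $\Delta_t=\Delta_{t+1}=0$.

*Proof of 1).* Enlarge $t_*$ so that $1/t_*\le R_*$ at every point of $\mathcal S$. Condition on the epochs before $t_*$, which determine $w^\infty$, and write $\beta_j=\beta_j(w^\infty)$.

Say that epoch $t\ge t_*$ *fails* if $g^t\ne0$ and $\|z_{M_t}-w^\infty\|>2\theta_t^{M_t}R$. Let $\pi_t$ be its failure probability given the earlier epochs. On paths where some $g^t=0$ with $t\ge t_*$, the error is eventually zero. Consider the other paths, and let $I_t$ be the set in Lemma 2 for epoch $t$. For $t_*\le t\le T$,
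$$M_t=O(\ln T),\qquad|I_t|=O(\ln^2T),\qquad\theta_t^{-2}=O(T/\ln^6T).$$

If $j\in I_t$, then $3t\theta_t^{M_t}\|g^t\|\le2^{-j}<6t\|g^t\|$. By (11), this places $\ln\Delta_t$ within $O(\ln^2T)$ of $-j\ln4$. Since $\ln\Delta_t$ decreases by at least $\ln(1/\rho)$ per epoch, each $j$ belongs to only $O(\ln^2T)$ of these sets. Lemma 2 and (R2) now give
$$\sum_{t=t_*}^T\pi_t\le C\,\ln T\cdot\ln^2T\cdot\frac T{\ln^6T}\cdot\ln^2T\sum_j\beta_j^2=O\Big(\frac T{\ln T}\Big).$$
By the strong law for bounded martingale differences, almost surely only $o(T)$ of the first $T$ epochs fail.

By (13), an epoch that does not fail decreases $\ln\Delta_t$ by at least
$$2M_t\ln(1/\theta_t)-\ln(8L^2t^2)=(1-o(1))\ln^2t.$$
There are $(1-o(1))T$ such epochs in $[T/\ln T,T]$, and no epoch increases $\Delta_t$. Therefore
$$\ln\Delta_{T+1}\le-(1-o(1))T\ln^2T.$$
The first $T$ epochs use at most $(1+o(1))T\ln T$ evaluations. Hence $t(q)\ge(1-o(1))q/\ln q$, and
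$$\ln\Delta_{t(q)}\le-(1-o(1))q\ln q.$$
Theorem 1 and (12) prove the claim.

*Proof of 2).* Fix $\Gamma>1$. By (10), implication (13) always applies with $\eta=\eta_t$. Since $\eta_t\to0$ and $t\le e^{M_t}$, all large $t$ satisfy
$$8L^2t^2\eta_t^{2M_t}\le\Gamma^{-(M_{t+1}+n+3)}.$$
Multiplying over epochs and using (12) gives $\mathcal E^k\le C_\Gamma\Gamma^{-q(k)}$ with a deterministic constant.

Now apply Theorem 1. For the ordered schedule, take $\Gamma=\gamma^\tau$. For the random schedule, choose $\Gamma$ so large that $((1+\Gamma^{-1})/2)^{2/\tau}\le1/\gamma$. This is possible when $\gamma<4^{1/\tau}$. ∎

## S-III. Proofs of Theorems in Section V

We may forward all models to node 1 and have it query every point of $\mathcal W^k$ by iteration $k+D$. This increases $B$ by at most $m+1$, and we keep the symbol $B$ for the new bound. It then suffices to prove lower bounds for the queries.

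We treat $n=1$ in Theorem 5 and $n=2$ in Theorem 6. In higher dimensions, add half the squared norm of the remaining coordinates to $f_1$.

### A. Proof of Theorem 5

*Step 1: The instance.* Let $\Psi$ be the $C^1$ function that vanishes outside $(0,1)$ and has second derivative $1,-1,-1,1$ on the four successive quarters of this interval. On $[0,1]$, we have $|\Psi'(x)|=\operatorname{dist}(x,\frac12\mathbb Z)$.

A *cell of level $j\ge1$* is an interval $I=[c4^{-j},(c+1)4^{-j})\subset[0,1)$ with $c\in\mathbb Z$. Put $\Psi_I(x)=16^{-j}\Psi(4^jx-c)$, and let $I_j(x)$ be the level-$j$ cell containing $x$. Set
$$\epsilon_j=\frac{\epsilon_0}{\sqrt j\,\ln(j+1)},$$
with $\epsilon_0>0$ so small that $\sum_{j\ge1}\epsilon_j^2\le1/384$.

For $\nu=1,2$, draw independent coefficients $\omega_I^\nu$ uniformly from $[-1,1]$. Using right derivatives, define
$$S_j^\nu(x)=\sum_{l=1}^j\epsilon_l\,\omega^\nu_{I_l(x)}\Psi''_{I_l(x)}(x).$$
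This function is constant on cells of level $j+1$. Call a level-$j$ cell *$\nu$-live* if $|S_l^\nu|\le1/8$ on it for all $l<j$. Let
$$\phi_\nu=\sum_{j\ge1}\ \sum_{I\text{ of level }j,\ \nu\text{-live}}\epsilon_j\omega_I^\nu\Psi_I.$$
The series converges in $C^1$. Its truncations at each level have second derivative bounded by $1/8+\epsilon_1\le1/4$ in absolute value, so $\phi_\nu'$ is $1/4$-Lipschitz.

Number the nodes so that nodes 1 and 2 are at distance $D$. Put $f_1=x^2/2+\phi_1$ and $f_2=\phi_2$, and let all other losses vanish. The difference quotients of $F=f'$ lie in $[1/2,3/2]$, with $F(0)=0$ and $F(1)=1$.

Draw $a$ independently and uniformly from $[0,1)$, and reveal it to all nodes. Given the coefficients, the minimizer $x_*=F^{-1}(a)$ has density at most $3/2$.

Let $\mathcal G$ be the event that every cell containing $x_*$ is live for both values of $\nu$. For fixed $x$, Kolmogorov's inequality gives $\mathbb P(\sup_j|S_j^\nu(x)|>1/8)\le64\sum_{j\ge1}\epsilon_j^2$. The density bound then yields
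$$\mathbb P(\mathcal G)\ge1-192\sum_{j\ge1}\epsilon_j^2\ge\frac12.$$

*Step 2: Fast progress is unlikely.* Write $I_j^*=I_j(x_*)$. This cell is determined by $a$ and the coefficients of levels below $j$, because only these affect $F$ at the endpoints of level-$j$ cells. Let $k_j$ be the first iteration in which node 1 or node 2 queries a point of $I_j^*$. The sequence $k_j$ is nondecreasing and may take the value $\infty$.

For $J\ge4$, put $\ell=\lceil\log_4(\ln^4J/\epsilon_J)\rceil$. Call a level $j\le J$ *fast* if $k_j<\infty$ and $k_{j+\ell}<k_j+D$. We claim that
$$\mathbb P(\mathcal G\cap\{j\text{ is fast}\})\le\frac{4BD+12}{\ln^2J}.\tag{14}$$

If $j$ is fast, one of the at most $2BD$ queries of nodes 1 and 2 in iterations $k_j,\dots,k_j+D-1$ lies in $I_{j+\ell}^*$. Consider one query $z$ of node 1 in this window. The argument for node 2 is symmetric.

Condition on all randomness except $\omega:=\omega^2_{I_j^*}$, which remains uniform. Changing $\omega$ changes only $f_2$, and only inside $I_j^*$. It therefore does not change $k_j$. Information about $\omega$ cannot reach node 1 before iteration $k_j+D$, so it does not change $z$ either.

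For $z\in I_j^*$, define the following sum, which ignores liveness:
$$\widetilde F(z)=z+\sum_{\nu=1}^2\sum_{l=1}^{j+\ell}\epsilon_l\,\omega^\nu_{I_l(z)}\Psi'_{I_l(z)}(z).$$
It is affine in $\omega$. Its slope has modulus $\epsilon_j\delta(z)$, where $\delta(z)=\operatorname{dist}(z,\frac124^{-j}\mathbb Z)$.

On $\mathcal G\cap\{z\in I_{j+\ell}^*\}$, all cells in this sum are live. The deeper levels contribute at most $\frac124^{-j-\ell}$ to $|F(z)-\widetilde F(z)|$, and $|F(z)-a|\le\frac324^{-j-\ell}$. Hence
$$|\widetilde F(z)-a|\le2\cdot4^{-j-\ell}.$$
If $\delta(z)\ge4^{-j}/\ln^2J$, this inequality has conditional probability at most
$$\frac{2\cdot4^{-\ell}\ln^2J}{\epsilon_j}\le\frac2{\ln^2J}.$$
Otherwise, $z\in I^*_{j+\ell}$ forces $\delta(x_*)\le2\cdot4^{-j}/\ln^2J$. This last event does not involve $z$ and has probability at most $12/\ln^2J$. Summing over the queries proves (14).

*Step 3: Counting levels.* Apply Markov's inequality and Borel–Cantelli along $J=2^r$. Almost surely on $\mathcal G$, for all large such $J$, at most $J/\sqrt{\ln J}$ levels are fast.

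Let $J/2<j\le J$ and $k_j<\infty$. Every level $l\le j-\ell$ that is not fast has $k_{l+\ell}-k_l\ge D$. Thus
$$\ell k_j\ge\sum_{l=1}^{j-\ell}(k_{l+\ell}-k_l)\ge D\Big(j-\ell-\frac J{\sqrt{\ln J}}\Big).$$
Since $\ell=(1+o(1))\ln j/\ln16$, we obtain
$$k_j\ge(1-o(1))\frac{Dj\ln16}{\ln j}.\tag{15}$$

The density bound and Borel–Cantelli also show that, almost surely, $\operatorname{dist}(x_*,4^{-j}\mathbb Z)\ge4^{-j}j^{-2}$ for all large $j$.

Fix $\eta>0$ and take $j=\lceil(1+\eta)k\ln k/(D\ln16)\rceil$. By (15), $k_j>k+D$ for large $k$. Every $w\in\mathcal W^k$ then lies outside $I_j^*$, so
$$|F(w)-a|^2\ge\tfrac14\,16^{-j}j^{-4}=k^{-(1+\eta+o(1))k/D}.$$
Since $\eta$ is arbitrary, the asserted bound holds almost surely on $\mathcal G$. This event depends only on $a$ and the coefficients. By Fubini's theorem, we can fix the coefficients so that the bound holds almost surely for a set of tilts of measure at least $1/2$. ∎

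### B. Proof of Theorem 6

*Step 1: Hiding one minimizer.* Fix smooth functions $b,h,\chi:\mathbb R\to[0,1]$ such that:

- $b=1$ on $[-\frac12,\frac12]$ and $b=0$ outside $(-1,1)$.
- $h=1$ on $[\frac12,\frac32]$, $h=0$ outside $(-3,5)$, and $|h'|\le\frac12$.
- $\chi=0$ on $(-\infty,\frac13]$ and $\chi=1$ on $[\frac23,\infty)$.

For a large integer $N$, let $\omega_0=0$ and draw $\omega_1,\dots,\omega_N$ independently and uniformly from $[0,1]$. Define
$$\psi(x)=\sum_{j=0}^{N-1}(\omega_{j+1}-\omega_j)\chi(Nx-j),$$
$$S(x,y)=(x,\,y+\psi(x)),\qquad P(x,y)=(x-b(N^2y)h(x),\,y),\qquad\Phi=S\circ P\circ S^{-1}.$$
The map $\Phi$ is a diffeomorphism. It is the identity outside the tube
$$\mathcal T=\{(x,y):-3\le x\le5,\ |y-\psi(x)|\le N^{-2}\}\subset\mathbb B(0,6).$$
Let $z_*=(1,\omega_N)$. On the disc $\mathcal D=\mathbb B(z_*,N^{-2}/2)$, we have $\Phi(z)=z-z_*$. By bijectivity, $\|\Phi\|\ge N^{-2}/2$ outside $\mathcal D$. The chain rule bounds the first derivatives of $\Phi$ and $\Phi^{-1}$ by $O(N^4)$, and the second derivatives of $\Phi$ by $O(N^8)$.

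Define the $C^1$ function $\Theta$ by $\Theta(r)=r^2/2$ for $r\ge7$, $\Theta'(r)=N^{-9}r$ for $r\le6$, and $\Theta'$ affine on $[6,7]$. Put $g_N=\Theta(\|\Phi\|)$. For large $N$, the bounds above give four properties:

- $\nabla g_N$ is 7-Lipschitz.
- $g_N(z)=\|z\|^2/2$ outside $\mathbb B(0,7)$.
- $g_N(z)=\text{const}+N^{-9}\|z-z_*\|^2/2$ on $\mathcal D$.
- $\|\nabla g_N\|\ge N^{-16}$ outside $\mathcal D$.

We claim that $N-1$ adaptive queries all miss $\mathcal D$ with probability at least $1-4/N$. Consider a modified oracle that answers query number $t$, at $(x,y)$, correctly if $x\le t/N$. Otherwise it answers with the value and gradient of $\Theta(\|\cdot\|)$.

The map $P$ never increases the first coordinate, so this answer depends on the coefficients only through $\omega_1,\dots,\omega_t$. Query $t$ is consequently independent of $\omega_t,\dots,\omega_N$. If $x>t/N$, then $\psi(x)$ is a convex combination of at most two of these variables, and its conditional density is at most 2. Hence query $t$ lies in $\mathcal T\cap\{x>t/N\}$ with probability at most $4N^{-2}$.

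If none of these events occurs, all modified answers are correct. No query then lies in $\mathcal D$, because $\mathcal D\subset\mathcal T\cap\{x>1-1/N\}$. This proves the claim.

*Step 2: Nesting.* Start with $\varphi_0(z)=\|z\|^2/2$, $z_0=0$ and $\mu_0=r_0=1$. Suppose that
$$\varphi_j(z)=c_j+\frac{\mu_j}2\|z-z_j\|^2\quad\text{on }\mathcal D_j=\mathbb B(z_j,7r_j).$$
Define $\varphi_{j+1}$ by replacing $\varphi_j$ on $\mathcal D_j$ with
$$c_j+\mu_jr_j^2\,g_{N_{j+1}}\big((z-z_j)/r_j\big),$$
using fresh randomness. Let $\mathcal D_{j+1}$ be the rescaled hidden disc. Then $\mu_{j+1}=\mu_jN_{j+1}^{-9}$ and $r_{j+1}=r_jN_{j+1}^{-2}/14$. Choose deterministic integers with $N_1$ large and $N_{j+1}\ge\max\{2N_j,1/(\mu_jr_j)\}$.

Every $\nabla\varphi_j$ is 7-Lipschitz, and the nested discs shrink to a point. Thus $\varphi_j$ converges in $C^1$ to a coercive function $f$ with a 7-Lipschitz gradient. Outside $\mathcal D_j$, we have $f=\varphi_j$ and $\|\nabla f\|\ge N_j^{-17}$. Give $f$ to node 1 and the zero function to every other node.

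Given the earlier stages, a query to $\varphi_j$ can be simulated by at most one query to $g_{N_j}$. By Step 1, the first $N_j-1$ queries miss $\mathcal D_j$ with probability at least $1-4/N_j$. On this event, the runs on $\varphi_j$ and on $f$ agree through these queries.

By Borel–Cantelli, this event almost surely occurs for all large $j$. Fubini's theorem gives a fixed $f$ for which the same holds. Finally, let $\mathcal K$ consist of the positive integers
$$k=\lfloor(N_j-1)/B\rfloor-D-1.$$
For such $k$, all points of $\mathcal W^k$ are among the first $N_j-1$ queries of node 1. For large $j$, their gradient norms are at least $N_j^{-17}\ge k^{-18}$. The statement about expectations follows from Fatou's lemma. ∎
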